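# Which Tasks Can a Diagonal State-Space Model Be Certified On? Groups and the Brandt Semigroup Are the Only Obstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

On nonnegative diagonal state-space models such as Mamba, interval bound propagation (IBP) adds no loss from one step to the next. We ask for which tasks such a model can be built so that IBP proves every true robustness claim under token substitution, at every context length. Among regular tasks, modular counting is known to be the only obstruction to computing the answer. Certifying it has exactly one more. Every language recognised by a finite monoid has a completely certified model if and only if neither a nontrivial group nor the five-element Brandt semigroup divides the monoid. For strongly connected monitors we classify each task separately: the sets of safe continuations must be nested. Thus a bounded counter with an overflow alarm can be certified, and one with alarms at both ends cannot, although both can be computed. The impossibility holds in exact arithmetic, for every depth and width, even if the weights depend on the context length. It disappears when only a bounded number of positions can be substituted. It also disappears for gated cells: every regular language has a completely certified one-layer LSTM.

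## 1 Introduction

Xie and Alanwar (2026) study IBP on recurrent models over unbounded contexts. For nonnegative diagonal transitions they show that boxes are *exact in time*: given the box of each step's coefficients, the scan computes the reachable interval. They also give a contracting LSTM on which IBP fails. Their analysis fixes the network and asks how loose its boxes are.

Certified training fixes the task and searches for a network. Exactness in time is then only part of the matter, because IBP treats the coefficients of different positions as independent. The search can succeed only if *some* network for the task survives this loss. At a fixed input length, one always does (Baader et al., 2020). We ask for which tasks one architecture suffices at all lengths.

A small example shows the difficulty. The task is to report whether a word over $\{a,b\}$ contains $aa$ or $bb$. A convolution and one state channel solve it. Now fix the first and last letters to be $a$, and let an adversary choose the $K$ letters between them. A repetition is unavoidable exactly when $K$ is even. The task involves no counting, but its robustness depends on a parity, and IBP on a nonnegative diagonal model cannot follow a parity. We show that, for state tracking in a finite monoid, this example is the only way in which certifying is harder than computing.

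**What is new.**

1. *A classification of certifiable state tracking* (Theorem 3.2), by two forbidden divisors. It can be checked in polynomial time from the multiplication table.
2. *A classification of individual monitors* (Theorem 3.3), with a certified model of quadratically many channels whenever one exists. Both classifications rest on a negation-free simulation of order-preserving automata (Lemma A.4).
3. *Where the obstruction comes from* (Section 3.4). It needs unboundedly many substitutable positions, and it does not affect gated cells. When the network may be chosen, the architecture whose boxes are exact in time certifies strictly fewer regular tasks than the LSTM.

Proofs are in Appendix A.

## 2 Setting

**Models.** A *stack* embeds each token as a vector and applies a finite acyclic graph of operations to scalar sequences. There are three kinds of operation:

- token-wise primitives;
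- delays $y_t=x_{t-1}$ with $x_0=0$, from which causal convolutions are built;
- scans $h_t=\alpha_th_{t-1}+u_t$ with $h_0=0$, where $\alpha_t\in[0,1]$ and $u_t$ come from earlier operations.

Each scan is a *channel*. One output is the *margin*, and a word is accepted if the margin at its last position is positive. The *architecture* is the graph with its primitives. The *weights* are their real parameters and the embedding table.

Primitives are continuous and definable in a fixed o-minimal expansion of the real field. By Wilkie (1996) this allows affine maps, products, ReLU, sigmoid, tanh, softplus, SiLU and RMSNorm. The Mamba, real-diagonal S4D-type and minGRU-type models of Xie and Alanwar are therefore stacks. Arithmetic is exact.

**Box arithmetic.** IBP replaces each primitive by its exact range on the box of its arguments. We require all decay boxes to lie in $[0,1]$. A scan is propagated either by endpoints,
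$$h^{\rm hi}\leftarrow\max(\alpha^{\rm lo}h^{\rm hi},\alpha^{\rm hi}h^{\rm hi})+u^{\rm hi},\qquad h^{\rm lo}\leftarrow\min(\alpha^{\rm lo}h^{\rm lo},\alpha^{\rm hi}h^{\rm lo})+u^{\rm lo},$$
or by centre and radius,
$$c'=\alpha^{\rm c}c+u^{\rm c},\qquad r'=\alpha^{\rm hi}r+\alpha^{\rm r}|c|+u^{\rm r}.$$
Every result holds for both rules.

**Threat model.** A *pattern* $W=S_1\cdots S_T$, $T\ge1$, is a sequence of nonempty subsets of a finite alphabet $\Sigma$. We identify it with the set of words that take one token from each $S_t$. The input box at position $t$ is the box hull of the embeddings of $S_t$, as in Jia et al. (2019). The pattern is *certified* if the IBP lower bound of the final margin is positive.

**Definition 2.1 (Complete certificates).** A stack *certifies* a language $L$ if, for every pattern $W$,
$$W\text{ is certified}\iff W\subseteq L.$$
The language is *certifiable* if some stack certifies it. It is *weakly certifiable* if one architecture has, for every $T$, weights for which the equivalence holds on all patterns of length at most $T$.

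Single words are patterns, so a stack that certifies $L$ also recognises it. We ignore the empty word. To certify both labels, run stacks for $L$ and its complement side by side.

**Monoids.** A finite monoid $M$ *recognises* the languages $\eta^{-1}(F)$, where $\eta:\Sigma^*\to M$ is a morphism and $F\subseteq M$. A semigroup *divides* $M$ if it is a quotient of a subsemigroup of $M$. The monoid is *aperiodic* if the powers of each element are eventually constant; equivalently, no nontrivial group divides it. Aperiodic monoids recognise exactly the star-free languages (Schützenberger, 1965).

The *Brandt semigroup* is
$$B_2=\{a,b,ab,ba,0\},\qquad aba=a,\quad bab=b,\quad a^2=b^2=0.$$
Two elements lie in the same *$\mathcal J$-class* if they generate the same two-sided ideal.

## 3 Theory

### 3.1 A robust task that no stack certifies

Write $?$ for the set $\{a,b\}$, and let $A=\{a,b\}^+\setminus(ab)^+$. Then $?^T\subseteq A$ exactly when $T$ is odd.

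**Proposition 3.1 (Computing without certifying).**

(a) A stack with one delay and one channel recognises $A$. For every odd $T$, its margin is at least $1/2$ on the entire input box of $?^T$.

(b) Every architecture has a constant $C$ with the following property. For all weights and all $T_0$, if the stack rejects $(ab)^j$ whenever $2j\le T_0$, then it certifies at most $C$ of the patterns $?^T$ with $T<T_0$.

(c) If a stack rejects every $(ab)^j$, the K-uniform hull of Xie and Alanwar (2026, Theorem 3.7) does not certify it on the document $?$ with the context period $?^P$, for any even $P$.

By (a), the failure is not caused by points of the box that embed no token. By (b), no training procedure repairs it.

### 3.2 Two obstructions, and no others

**Theorem 3.2 (Certifiable monoids).** For a finite monoid $M$, the following are equivalent.

1. Every language recognised by $M$ is certifiable.
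2. Every language recognised by $M$ is weakly certifiable.
3. For every $S\subseteq M$, the product sets $S^K$ are eventually constant in $K$.
4. Neither a nontrivial group nor $B_2$ divides $M$.
5. $M$ is aperiodic, and for every $\mathcal J$-class $J$ the sets $N(s)=\{t\in J:st\in J\}$, $s\in J$, are totally ordered by inclusion.

When they hold, affine maps and ReLU are the only primitives needed, and certified patterns have the margin bound $1/2$.

Condition 5 is the polynomial-time test. Condition 3 says that repeating a token set never makes the reachable set periodic.

The main work is the implication from 5 to 1. It is not enough to compute the reachable set with a network, because IBP is monotone: enlarging a token set can only enlarge a box. The reachable set must be computed without negation, and monotone star-free languages do not always have negation-free first-order definitions (Kuperberg, 2021). We show that the nested sets in condition 5 supply one.

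### 3.3 Monitors: safe continuations must be nested

Theorem 3.2 treats all the tasks of a monoid together. For one common kind of task we can decide each separately.

A *monitor* is a complete deterministic finite automaton with an absorbing alarm state. Its other states, which include the initial state, are mutually reachable. Its language consists of the words that reach the alarm. Let $\mathrm{Safe}(q)$ be the set of words that do not reach the alarm from $q$.

A *tokenisation* is a morphism $\psi:\Gamma^*\to\Sigma^*$, with $\Gamma$ finite. Each token then stands for a string, and a substitution may exchange strings of different lengths.

**Theorem 3.3 (Certifiable monitors).** For a monitor with language $L$, the following are equivalent.

1. $\psi^{-1}(L)$ is certifiable for every tokenisation $\psi$.
2. $\psi^{-1}(L)$ is weakly certifiable for every tokenisation $\psi$.
3. The sets $\mathrm{Safe}(q)$ are totally ordered by inclusion.

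If they hold and there are $n$ non-alarm states, $n(n+1)/2$ channels in $n$ scan layers suffice. If they fail, some tokenisation with three tokens is not weakly certifiable.

### 3.4 What removes the second obstruction

**Theorem 3.4 (Few substitutable positions).** Fix $k\ge0$ and a regular language $L$. There is a stack that satisfies the equivalence of Definition 2.1 on all patterns with at most $k$ non-singleton sets, of every length, if and only if $L$ is star-free.

The case $k=0$ concerns computing alone. It was proved in finite precision by Sarrof et al. (2024), and we do not claim it. The content of the theorem is that no bounded number of substitutable positions shrinks the class.

**Proposition 3.5 (Gated cells).** Let a complete deterministic automaton with state set $Q$ recognise $L\subseteq\Sigma^*$. A one-layer LSTM with $|Q||\Sigma|+1$ units and a fixed initial state certifies $L$ under IBP.

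## 4 Examples

The last column asks for a certified stack under every tokenisation. Every row has a certified LSTM.

| Task | Computed by a stack | Certified by a stack |
|---|---|---|
| parity | no | no |
| any language definable in two-variable logic $\mathrm{FO}^2[<]$ | yes | yes |
| the word contains $aa$ | yes | yes |
| the word contains $aa$ or $bb$ | yes | no |
| a bounded counter overflows; decrements stop at zero | yes | yes |
| a bounded counter overflows or underflows | yes | no |
| a read contradicts the last bit written | yes | no |

The second row follows from condition 5 of Theorem 3.2. These languages are recognised by aperiodic monoids whose regular $\mathcal J$-classes are subsemigroups (Thérien and Wilke, 1998), so each $N(s)$ is $J$ or empty.

The fourth row is the example of the introduction, combined with Lemma A.2. Together with the third row, it shows that certifiable languages are not closed under union.

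The third row and the last three follow from Theorem 3.3. With an overflow alarm alone, a lower counter value is always at least as safe as a higher one. With both alarms, the empty and the full counter each permit a step that the other forbids. The last two rows are monitor versions of bounded-depth bracket matching and the flip-flop language, both of which these models are known to compute (Sarrof et al., 2024).

## 5 Related work

**Limits of interval certification.** Baader et al. (2020) prove interval-certified universal approximation in a fixed input dimension, and Mirman et al. (2022) prove limits on exact interval analysis of feed-forward networks. Xie and Alanwar (2026) analyse a given recurrent network over unbounded contexts. We quantify over all networks for a task and over all lengths.

**Expressivity of recurrent models.** The closest classification is that of Sarrof et al. (2024), for unperturbed inputs in finite precision. Knorozova and Ronca (2024) treat recurrent cascades, Grazzi et al. (2025) the role of negative eigenvalues, and Nowak et al. (2026) the algebra of models under a specified arithmetic. These works concern computing. Proposition 3.5 adapts the automaton encoding of Omlin and Giles (1996).

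**Hazards and positive logic.** Completeness of IBP is analogous to the absence of hazards in a circuit (Huffman, 1957). Ikenmeyer et al. (2019) relate hazard-free circuits to monotone ones, and remove $k$-bit hazards by enumerating positions. We use that idea in Theorem 3.4, together with a theorem of Kuperberg and Moreau (2024). Bund et al. (2018) give hazard-free circuits of logarithmic depth for all finite transducers. A stack has fixed depth, which is the source of the obstruction here.

**What is classical and what is new.** That $B_2$ creates groups in a power semigroup is classical, as is the study of such groups (Putcha, 1979; Margolis and Pin, 1984; Almeida, 1995, Chapter 11). We do not claim the purely algebraic equivalences in Theorem 3.2. Order-preserving automata go back to Shyr and Thierrin (1974). Lemma A.1 is a discrete Rolle argument in the manner of Khovanskii (1991), included as a tool. The contribution is the classification of certifiable tasks and the negation-free constructions that prove it.

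## 6 Limitations and conclusion

**Limitations.** The constructions use ReLU gates that reach $0$ and $1$ exactly. Decays below $1$ suffice up to any prescribed length (Lemma A.3), but we do not construct weights for the exact Mamba block. The impossibility results do cover that block, with a constant that we do not make explicit. The two labels are certified by two scores, not by one margin. We classify monoids and monitors, not every individual regular language. Nothing is claimed about training, and there are no experiments.

*Open question:* the classification for signed or complex decays. These cannot remove the obstruction entirely by any $\mathrm{TC}^0$ computation, unless $\mathrm{TC}^0=\mathrm{NC}^1$. To see this, take a monitor on five states whose token $(i,j)$ leads from $i$ to $j$ and raises the alarm elsewhere. Its language is star-free. Let each $S_t$ be the graph of a permutation, start in state $1$, and end with the token $(1,1)$. A safe word exists exactly when the product fixes $1$, which is $\mathrm{NC}^1$-complete to decide (Barrington, 1989).

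**Conclusion.** Exactness in time does not determine which tasks can be certified. A nonnegative diagonal stack can certify all the tasks of a finite monoid exactly when the monoid contains neither modular counting nor strict alternation.

## Map of the appendix

| Claim | Proof |
|---|---|
| verdicts on repeated patterns; Proposition 3.1 | A.1 |
| negation-free constructions | A.2 |
| Theorem 3.2 | A.3 |
| Theorem 3.3 | A.4 |
| Theorem 3.4 and Proposition 3.5 | A.5 |

## A Proofs

We write $[E]$ for the truth value, $0$ or $1$, of a statement $E$.

### A.1 Repeated patterns

Call $\Phi:\mathbb R^N\to\mathbb R^N$ *triangular* if each $\Phi_i(z)$ depends only on $z_1,\dots,z_i$ and is nondecreasing in $z_i$. Compositions of triangular maps are triangular.

**Lemma A.1.** Let $\Phi$ be triangular and definable, and let $D\subseteq\mathbb R^N$ be definable. There is a $C$ such that, for every $z$, the sequence $[\Phi^k(z)\in D]$ changes value at most $C$ times.

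*Proof.* We use induction on $N$, the case $N=0$ being trivial. Write $\Phi(y,h)=(\Psi(y),f(y,h))$ with $h\in\mathbb R$, and let $(y_k,h_k)$ be an orbit.

Cell decomposition (van den Dries, 1998, Chapter 3) gives a finite definable partition of $\mathbb R^{N-1}$ and finitely many definable functions $\xi$ with the following property. Membership of $(y,h)$ in $D$ is determined by the part containing $y$ and the signs of the numbers $h-\xi(y)$. By induction, the part containing $y_k$ changes boundedly often.

Fix one $\xi$, and put
$$d_k=h_k-\xi(y_k),\qquad g(y)=f(y,\xi(y))-\xi(\Psi(y)).$$
Since $f$ is nondecreasing in $h$,
$$d_k\ge0\implies d_{k+1}\ge g(y_k),\qquad d_k\le0\implies d_{k+1}\le g(y_k).$$
By induction, time splits into boundedly many intervals on each of which $g(y_k)$ has constant sign. If that sign is positive, $d$ stays positive after its first nonnegative value. The negative case is symmetric. If it is zero, the sign of $d$ can only change to zero, where it stays. So the sign of $d$ changes at most twice per interval. None of the bounds depends on the starting point. ∎

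**Lemma A.2 (Boundedly many verdicts).** Fix an architecture and integers $P\ge1$, $n\ge0$. There is a $C$ such that the following holds for all weights and all patterns $U,V,X$ with $|V|=P$ and $|X|=n$, where $U$ and $X$ may be empty. The verdict on $UV^KX$ changes at most $C$ times as $K=1,2,\dots$

*Proof.* Form a state vector from three blocks:

1. the weights and the endpoints of the input boxes of $V$ and $X$, which never change;
2. in the order of the graph, the two endpoints stored by each delay and the two numbers stored by each scan, with centre before radius;
3. the lower bound of the current margin.

Reading one of the input boxes is a definable map of this vector, because the range of a definable function on a box has definable endpoints. To define the map on all vectors, set undefined values to zero and replace each decay factor by its positive part. This changes no actual run.

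The new value of a delay coordinate, or of the margin bound, depends only on earlier coordinates. The new value of a scan coordinate depends on earlier coordinates and on itself. Both scan rules are nondecreasing in that coordinate. Hence each step is triangular.

Let $\Phi$ be the composition of the steps of $V$. Let $D$ be the set of states from which reading $X$ leaves a positive margin bound. Apply Lemma A.1, starting at the state reached after $U$. ∎

Consequently, **if $[UV^KX\subseteq L]$ changes infinitely often with $K$, then $L$ is not weakly certifiable.** Otherwise, weights that are correct up to a large enough length would give more than $C$ changes.

**Proof of Proposition 3.1.** (a) Embed $a$ as $1$ and $b$ as $0$, put $x_0=0$, and use the margin
$$\sum_{t=1}^T\bigl(1-|x_t-x_{t-1}|\bigr)+x_T-\tfrac12 .$$
The sum is one channel with decay $1$. The margin is $-1/2$ on $(ab)^+$ and at least $1/2$ on every other word. It is concave on $[0,1]^T$, so its minimum is attained at a word. For odd $T$ that minimum is at least $1/2$.

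(b) By soundness, no even $T\le T_0$ is certified. Each certified $T<T_0$ is therefore followed by a change of verdict. Apply Lemma A.2 with $V={?}$.

(c) The proof of the cited theorem shows that the hull contains the centre-radius output box for every number of copies. A hull certificate would thus certify $?^{KP+1}$ for all $K$, contradicting (b). ∎

### A.2 Negation-free constructions

A *signal* assigns to each pattern a sequence $s_1,\dots,s_T$ in $\{0,1\}$. The *positive* signals form the smallest class that contains the constants, $\mathrm{first}_t=[t=1]$ and the literals $[\sigma\in S_t]$, and is closed under:

- $\wedge$ and $\vee$;
- the delay $s_{t-1}$, with $s_0=0$;
- the *latch* $\lambda_t=u_t\vee(v_t\wedge\lambda_{t-1})$, with $\lambda_0=0$.

**Lemma A.3 (From signals to stacks).** Suppose a positive signal satisfies $s_T=[W\not\subseteq L]$. Then a stack of affine maps and ReLUs, with one channel per latch, certifies $L$ with margin bound $1/2$. For lengths up to any given $T_0$, its decays can be taken below $1$.

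*Proof.* Use one-hot embeddings. The upper endpoint of coordinate $\sigma$ at position $t$ is then $[\sigma\in S_t]$. The signal $\mathrm{first}$ is $1$ minus the delayed constant $1$, and its box is a point.

Let $\mathrm{clip}(z)=1-\mathrm{ReLU}(1-\mathrm{ReLU}(z))$. IBP evaluates it exactly. Implement $s\vee s'$ by $\mathrm{clip}(s+s')$ and $s\wedge s'$ by $\mathrm{clip}(s+s'-1)$. Implement a latch by the scan $h_t=v_th_{t-1}+u_t$ followed by $\mathrm{clip}$.

We claim that each resulting box lies in $[0,1]$ and has the signal as its upper endpoint. Only the latch needs checking. Under either scan rule, the upper endpoint $H_t$ satisfies
$$H_t=v_t^{\rm hi}H_{t-1}+u_t^{\rm hi}.$$
For the endpoint rule this holds because $H_{t-1}\ge0$. For the centre-radius rule it holds because $c\ge0$, which gives $c'+r'=\alpha^{\rm hi}(c+r)+u^{\rm hi}$. So $H_t$ is a nonnegative integer, positive exactly when $\lambda_t=1$.

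Take the margin $1/2-s_T$. Its lower bound is $1/2$ if $W\subseteq L$, and $-1/2$ otherwise.

For lengths up to $T_0$, use the decay $2^{-1/T_0}v_t$ and the output $\mathrm{clip}(2h_t)$. Then $H_t=0$ when $\lambda_t=0$, and $H_t\ge1/2$ when $\lambda_t=1$. ∎

The next lemma is the main step. An order-preserving automaton can move between its states in both directions, whereas a stack has no feedback between channels. One latch resolves this by recording which end of the state range was visited last.

**Lemma A.4 (Order-preserving recursions).** Let $f_t:\{0,\dots,n\}\to\{0,\dots,n\}$ be nondecreasing maps, depending on the pattern, such that each $[f_t(i)\ge j]$ is a positive signal. Put $x_0=0$ and $x_t=f_t(x_{t-1})$. Then each $[x_t\ge j]$ is a positive signal. Together they need $n(n+1)/2$ further latches, in $n$ layers.

*Proof.* For $0\le l\le r\le n$, define the clamped recursion
$$x^{l,r}_0=l,\qquad x^{l,r}_t=\min\bigl\{r,\max\{l,f_t(x^{l,r}_{t-1})\}\bigr\}.$$
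We show by induction on $r-l$ that its thresholds $[x_t^{l,r}\ge j]$ are positive. For $r=l$ they are constant.

Whenever these thresholds are positive, so is
$$[f_t(x^{l,r}_{t-1})\ge j]=\bigvee_{i}\,[x^{l,r}_{t-1}\ge i]\wedge[f_t(i)\ge j].$$
The identity uses monotonicity of $f_t$. The first factor is the constant $1$ for $i\le l$, and a delayed threshold for $i>l$.

Now let $l<r$, and write $x=x^{l,r}$, $y=x^{l,r-1}$, $z=x^{l+1,r}$. By monotonicity, $y_t\le x_t\le z_t$. Let $\lambda$ be the latch of the positive signals
$$u_t=[f_t(y_{t-1})\ge r],\qquad v_t=[f_t(z_{t-1})\ge l+1].$$
We claim that $x_t=z_t$ when $\lambda_t=1$, and $x_t=y_t$ when $\lambda_t=0$. This holds at $t=0$. For the inductive step there are three cases.

- If $u_t=1$, then $x_t=z_t=r$ and $\lambda_t=1$.
- If $u_t=v_t=0$, then $x_t=y_t=l$ and $\lambda_t=0$.
- If $u_t=0$ and $v_t=1$, then $\lambda_t=\lambda_{t-1}$. When this value is $0$, we have $f_t(x_{t-1})=f_t(y_{t-1})\le r-1$, and the clamps of $x$ and $y$ agree there. When it is $1$, we have $f_t(x_{t-1})=f_t(z_{t-1})\ge l+1$, and the clamps of $x$ and $z$ agree there.

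Since $y_t\le z_t$, the claim gives
$$[x_t\ge j]=[y_t\ge j]\vee\bigl(\lambda_t\wedge[z_t\ge j]\bigr),$$
which is positive. There is one latch for each pair $l<r$, placed in layer $r-l$. Finally, $x^{0,n}$ is the original recursion. ∎

A *chain language* is one accepted by a deterministic automaton on $\{0,\dots,n\}$ with three properties. Every letter acts by a nondecreasing map. Every letter fixes $0$. The accepting states are $\{j,\dots,n\}$ for some $j\ge1$, possibly the empty set.

For a signal $s$ and a language $Z$, define
$$(s\triangleright Z)_t=[\,\text{some }r\le t\text{ has }s_r=1\text{ and }S_r\cdots S_t\cap Z\ne\emptyset\,].$$
Call $Z$ *traceable* if $s\triangleright Z$ is positive for every positive $s$. If the complement of $L$ is traceable, then $L$ is certifiable: take $s=\mathrm{first}$ and apply Lemma A.3.

**Lemma A.5.** Single letters and chain languages are traceable. Traceable languages are closed under finite union and concatenation.

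*Proof.* For a letter, $(s\triangleright\{\sigma\})_t=s_t\wedge[\sigma\in S_t]$. A union gives a disjunction.

For a concatenation, let $s'$ be the delay of $s\triangleright Z$. Tokens at different positions are chosen independently, so
$$s\triangleright ZZ'=(s'\triangleright Z')\ \vee\ \bigl([\varepsilon\in Z]\wedge(s\triangleright Z')\bigr)\ \vee\ \bigl([\varepsilon\in Z']\wedge(s\triangleright Z)\bigr).$$

For a chain language with transition map $\delta$ and initial state $i_0$, put
$$f_t(i)=\max_{\sigma\in S_t}\delta\bigl(\max\{i,\,i_0s_t\},\sigma\bigr).$$
This map is nondecreasing. Its thresholds are positive, since
$$[f_t(i)\ge j']=\bigvee_\sigma[\sigma\in S_t]\wedge\Bigl([\delta(i,\sigma)\ge j']\vee\bigl(s_t\wedge[\delta(i_0,\sigma)\ge j']\bigr)\Bigr).$$
Let $x_t$ be the recursion of Lemma A.4. By induction on $t$, it is the largest state reached at time $t$ by a run started at a position $r$ with $s_r=1$, or $0$ if there is no such run. Hence $(s\triangleright Z)_t=[x_t\ge j]$, which is positive. ∎

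### A.3 Proof of Theorem 3.2

We use Green's relations: $s\,\mathcal R\,t$ means $sM=tM$, and $s\,\mathcal L\,t$ means $Ms=Mt$. The $\mathcal J$-classes are ordered by inclusion of ideals, so a product lies at or below each of its factors. We need three standard facts about finite monoids (Pin, 1986, Chapter 3).

- **(G1)** If $st\,\mathcal J\,s$, then $st\,\mathcal R\,s$. If $st\,\mathcal J\,t$, then $st\,\mathcal L\,t$.
- **(G2)** Within a $\mathcal J$-class, every $\mathcal R$-class meets every $\mathcal L$-class.
- **(G3)** In an aperiodic monoid, two elements that are both $\mathcal R$- and $\mathcal L$-equivalent are equal.

For $s,t\in J$, whether $st\in J$ depends only on the $\mathcal L$-class of $s$ and the $\mathcal R$-class of $t$. This is because $\mathcal L$ is preserved by right multiplication and $\mathcal R$ by left multiplication.

**1 ⇒ 2** is immediate.

**2 ⇒ 3.** Take the elements of $M$ as tokens, and let $L$ consist of the words whose product is not $m$. The pattern of $K$ copies of $S$ lies in $L$ exactly when $m\notin S^K$. By Lemma A.2, this is eventually constant in $K$. That holds for each of the finitely many $m$.

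**3 ⇒ 4.** Singletons $S$ give aperiodicity. Suppose a subsemigroup maps onto $B_2$, and let $S$ consist of preimages of $a$ and $b$. The image of $S^K$ contains $ab$ exactly when $K$ is even, contradicting 3.

**4 ⇒ 5.** Suppose $N(s)$ and $N(s')$ are incomparable. Choose $t,t'\in J$ with
$$st,\ s't'\in J,\qquad st',\ s't\notin J.$$
By (G2), there are $x,y\in J$ with $x\,\mathcal R\,t$, $x\,\mathcal L\,s'$, $y\,\mathcal R\,t'$ and $y\,\mathcal L\,s$. Then
$$xy,\ yx\in J,\qquad x^2,\ y^2\notin J.$$
By (G1), $xy\,\mathcal L\,y$. Since $yx\in J$, it follows that $xyx\in J$. Now (G1) and (G3) give $xyx=x$. Symmetrically, $yxy=y$.

The elements $x,y,xy,yx$ are distinct. The last two are idempotent and the first two are not. If $x=y$, then $x^2\in J$. If $xy=yx$, then $x=x^2y\notin J$.

Every product containing $xx$ or $yy$ lies strictly below $J$. These products form an ideal of the subsemigroup generated by $x$ and $y$. Collapsing that ideal to zero gives $B_2$, contradicting 4.

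**5 ⇒ 1.** Fix $\eta:\Sigma^*\to M$ and put $L_m=\eta^{-1}(m)$. We show that every $L_m$ is traceable, by induction downwards in the $\mathcal J$-order. This suffices, because the complement of $\eta^{-1}(F)$ is a finite union of such languages.

The top class is $\{1\}$, by (G1) and (G3). Therefore $L_1=\Sigma_1^*$, where $\Sigma_1$ is the set of letters mapped to $1$. This is a chain language on $\{0,1\}$.

Let $m$ lie in a lower class $J$. For $x,y\in J$, define
$$Z_{x,y}=\{w:\ x\,\eta(w)\,y\in J\}.$$

*The language $Z_{x,y}$ is a chain language.* Extend the definition $N(s)=\{t\in J:st\in J\}$ to elements $s$ strictly below $J$, where it gives $\emptyset$. For $s$ at or below $J$ and $c\in M$,
$$N(sc)=\{t\in J:\ ct\in N(s)\}.\tag{1}$$
Indeed, if $t$ and $sct$ lie in $J$, then so does $ct$, which lies between them in the $\mathcal J$-order.

Take as states $\emptyset$ and the sets $N(s)$, $s\in J$. By condition 5 they form a chain. By (1), the transition $N(s)\mapsto N(s\eta(\sigma))$ is well defined, preserves inclusion and fixes $\emptyset$. Start at $N(x)$ and accept the states that contain $y$. This automaton accepts $Z_{x,y}$.

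*Decomposition of $L_m$.* We claim that $L_m$ is the union of the following languages, where $\sigma,\tau$ range over letters and $p,q$ over elements strictly above $J$:

- $L_p\,\sigma\,L_q$, where $p\,\eta(\sigma)\,q=m$;
- $L_p\,\sigma\,Z_{x,y}\,\tau\,L_q$, where $x=p\,\eta(\sigma)$ satisfies $x\,\mathcal R\,m$ and $y=\eta(\tau)\,q$ satisfies $y\,\mathcal L\,m$.

Words of the first kind lie in $L_m$. A word of the second kind has its image in $J$. By (G1) that image is $\mathcal R$-equivalent to $x$ and $\mathcal L$-equivalent to $y$, so by (G3) it equals $m$.

Conversely, let $w\in L_m$. Every factor of $w$ has its image at or above $J$. Write $w=u\sigma w'$, where $u\sigma$ is the shortest prefix with image in $J$. Then $\eta(u)$ is strictly above $J$. If $\eta(w')$ is also strictly above $J$, then $w$ is of the first kind. Otherwise write $w'=z\tau v$, where $\tau v$ is the shortest suffix of $w'$ with image in $J$. Then $\eta(v)$ is strictly above $J$, and (G1) shows that $w$ is of the second kind.

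By the induction hypothesis and Lemma A.5, $L_m$ is traceable. Lemma A.3 supplies the stack. ∎

### A.4 Proof of Theorem 3.3

**1 ⇒ 2** is immediate.

**3 ⇒ 1.** Take the distinct sets $\mathrm{Safe}(q)$ as states, ordered by inclusion. The alarm gives the least state, $\emptyset$. Every other state contains the empty word.

A token $\gamma$ acts by the left quotient $Y\mapsto\{w:\psi(\gamma)w\in Y\}$. This maps states to states, preserves inclusion and fixes $\emptyset$. Accepting the nonempty states gives the complement of $\psi^{-1}(L)$, which is therefore a chain language with at most $n+1$ states. Lemmas A.3–A.5 give a stack of the stated size.

**2 ⇒ 3.** Suppose $\mathrm{Safe}(p)$ and $\mathrm{Safe}(q)$ are incomparable. Neither state is then the alarm. Take a word that is safe from $p$ but not from $q$. By mutual reachability, extend it to a word $x$ that leads from $p$ to $q$. It still raises the alarm from $q$. Similarly, choose $y$ that leads from $q$ to $p$ and raises the alarm from $p$. Let $u$ lead from the initial state to $p$.

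Use three tokens, standing for $u$, $x$ and $y$, and consider the pattern
$$\{u\}\,\{x,y\}^K\,\{x\}.$$
A safe word must continue $x,y,x,\dots$ after $u$, and must be in state $p$ before its last token. Such a word exists exactly when $K$ is even. By Lemma A.2, this tokenisation is not weakly certifiable. ∎

### A.5 Few substitutable positions, and gated cells

We use the following result of Kuperberg and Moreau (2024, Theorem 20). Consider words whose letters are sets. Every language defined by a negation-free first-order sentence, with order comparisons and the atoms $\sigma\in S_i$, is defined by a negation-free temporal formula with next, until and release.

Apply this to reversed words, so that the operators refer to the past. Next becomes a delay, and until becomes a latch. The release of $\chi$ by $\phi$ becomes the latch with $u=\chi\wedge(\phi\vee\mathrm{first})$ and $v=\chi$. Hence the truth value of every negation-free first-order sentence is the final value of a positive signal.

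**Proof of Theorem 3.4.** If $L$ is not star-free, its syntactic monoid is not aperiodic. So there are words $u,v,w$ for which $[uv^Kw\in L]$ changes infinitely often. Lemma A.2 rules out a stack, already on single words.

Now let $L$ be star-free. Its complement has a first-order definition $\phi$ (McNaughton and Papert, 1971). Push negations down to the atoms. Replace negated comparisons by positive ones, and replace "position $i$ is not $\sigma$" by the disjunction over the other letters. The resulting sentence is negation-free and is equivalent to $\phi$ on words. On patterns, it is monotone under enlarging the sets $S_i$.

Let $\phi^*$ state the following:

> For all positions $i_1,\dots,i_k$, there are letters $\sigma_j\in S_{i_j}$, equal whenever their positions coincide, such that $\phi$ holds after each $S_{i_j}$ is replaced by $\{\sigma_j\}$.

This is a negation-free first-order sentence. The choice of letters is a finite disjunction, and the agreement condition consists of inequalities between positions. The replacement is expressed by changing each atom $\sigma\in S_i$ of $\phi$ to
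$$\Bigl(\bigvee_{j:\,\sigma_j=\sigma}i=i_j\Bigr)\vee\Bigl(\sigma\in S_i\wedge\bigwedge_ji\ne i_j\Bigr).$$

If $W$ contains a word $w\notin L$, choose $\sigma_j=w_{i_j}$. Monotonicity then shows that $\phi^*$ holds.

Conversely, suppose $\phi^*$ holds and $W$ has at most $k$ non-singleton sets. Choose positions that cover all of them. The replaced pattern is a single word of $W$ that satisfies $\phi$, so $W\not\subseteq L$.

Thus $\phi^*$ equals $[W\not\subseteq L]$ on the patterns in question. The construction of Lemma A.3 completes the proof. ∎

**Proof of Proposition 3.5.** Let $\delta$ be the transition map and $q_0$ the initial state. Put $N=|Q||\Sigma|+1$ and $\epsilon=1/(40N)$. Use one-hot inputs $e_t$.

There is one unit for each pair $(q,\sigma)$, with *target* $\delta(q,\sigma)$, and one start unit with target $q_0$. Make the forget gate the constant $\epsilon$, and make the candidate and the output gate the constant $1/2$. Each unit then obeys
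$$c_t=\epsilon c_{t-1}+i_t/2,\qquad h_t=\tfrac12\tanh c_t .$$
The start unit has input gate $i_t=\epsilon$. Unit $(q,\sigma)$ has
$$i_t=\operatorname{sigmoid}\Bigl(\Lambda\Bigl(\sum_{\text{units with target }q}h_{t-1}+N(e_{t,\sigma}-1)-0.06\Bigr)\Bigr),$$
where $\Lambda>0$ satisfies $\operatorname{sigmoid}(-0.035\Lambda)\le\epsilon$. All initial values are zero, except that the start unit has $h_0=1/2$.

All weights on $h$ and $e$ are nonnegative, and the boxes of $c$ and $h$ stay in $[0,1]$ and $[0,1/2]$. So the upper endpoints follow the same equations, with $e_{t,\sigma}=[\sigma\in S_t]$.

Call the start unit *active* at time $0$ only. Call $(q,\sigma)$ active at time $t\ge1$ if $\sigma\in S_t$ and some word of $S_1\cdots S_{t-1}$ leads to $q$. The targets of the active units are exactly the reachable states. We show by induction that the upper endpoint of $h$ is at least $0.12$ for active units and at most $\epsilon$ for the others.

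For an active unit, the argument of the sigmoid is positive. Hence $c_t\ge1/4$ and $h_t\ge\frac12\tanh\frac14>0.12$.

For an inactive unit $(q,\sigma)$ there are two cases. If $\sigma\notin S_t$, the term $-N$ outweighs the sum, which is at most $N/2$. If $q$ is unreachable, the sum is at most $N\epsilon=0.025$. In both cases $i_t\le\epsilon$, as it is for the start unit. Hence $c_t\le2\epsilon$ and $h_t\le\epsilon$.

Take as margin $0.06$ minus the sum of $h_T$ over the units with a rejecting target. Its lower bound is at least $0.035$ if no rejecting state is reachable, and at most $-0.06$ otherwise. ∎
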